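\documentclass{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Convergence of Evolution Strategies to the Largest Ellipsoid Inscribed in a Plateau of Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The convergence theory of evolution strategies (ESs), and of their continuous time model given by \textit{Information-Geometric Optimization (IGO)}, is mostly a theory of isolated minima. In feasibility problems, pass/fail tests and classification, the minimizers instead fill a set $K$ with nonempty interior. One then wants to know which minimizer is selected, and what the covariance matrix learns when there is no Hessian to learn.

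We show that both questions are answered by the ellipsoid of largest volume inscribed in $K$. On every monotone transformation of a convex function with a bounded plateau of minimizers, the rank-$\mu$ update CMA-ES with any population size and suitably decreasing learning rates converges to the John ellipsoid of $K$: the mean tends to its center and the covariance matrix, multiplied by an explicit logarithm, to its shape. This holds from every initial distribution, with probability tending to one as the initial learning rates go to zero. Isotropic ESs select the largest inscribed ball, and hence the maximum margin classifier. For the IGO-flow on a plateau we find the necessary and sufficient condition on the learning rates for the center to be reached, and we prove a local result for nonconvex plateaus.
\end{abstract}

\section{Introduction}

An evolution strategy (ES) minimizes a function $f:\R^d\to\R$ by repeatedly sampling a Gaussian distribution $\mathcal N(m,C)$ and moving $m$ and $C$ towards the best ranked samples. Its mean dynamics is the flow of Information-Geometric Optimization (IGO) \cite{igo}. Akimoto, Auger and Hansen \cite{aah} showed with a Lyapunov function that the isotropic flow converges globally on convex quadratic functions and locally at nondegenerate minima, and they named general covariance matrices as the next case to treat. Since then, linear convergence has been studied on scaling-invariant functions \cite{tah}, and proven for CMA-ES on ellipsoidal functions \cite{gis24} and for step-size adaptive ESs near nondegenerate minima \cite{gis26}. Discrete time IGO with full covariance has been analyzed on quadratic functions \cite{ka}. In all these works the minimizer is isolated, so there is only one candidate for the limit.

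Many objectives handed to an ES are of another kind. A penalty for violated specifications, the outcome of a pass/fail test and the training error of a classifier are all minimal on a whole region $K$, which we call a \emph{plateau}. The objective does not distinguish between the points of $K$, but the user does, since a point deep inside $K$ tolerates perturbations. Experiments indicate that ESs seek such robust solutions \cite{lehman}. In design centering one looks for them on purpose, by inscribing a ball in $K$ \cite{dh} or by enlarging a sampling distribution at a prescribed hitting probability \cite{kt,ams}. A standard ES contains no such mechanism. Escape from plateaus has been analyzed \cite{ct}, but we know of no theorem that says where in a plateau of minimizers an adaptive ES ends. For gradient descent, the corresponding question was answered by the maximum margin theorems of \cite{soudry,lyu}.

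In this paper we determine the limit. Let $K$ be a convex body and let $x^*+A^*\BB$ be the ellipsoid of largest volume contained in it, its John ellipsoid \cite{john}. Our main result, Theorem~\ref{thm:es}, concerns the pure rank-$\mu$ update CMA-ES \cite{hmk} with a fixed finite population, learning rate $k^{-\alpha}$ for the mean and learning rate $k^{-\gamma}$ for the covariance matrix, where $1/2<\alpha<\gamma<1$. If $f$ is a monotone transformation of a convex function, possibly nonsmooth, or a pass/fail objective, then with probability as close to one as desired
\[
m_k\to x^*\qquad\text{and}\qquad 2(1-\gamma)(\ln k)\,C_k\to (A^*)^2\enspace.
\]
The limit does not depend on the initial distribution, the population size, the weights, or the values of $f$ outside $K$. With isotropic or diagonal covariance matrices, the largest ball or the largest axis-parallel ellipsoid takes the place of the John ellipsoid.

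For the flow on a plateau we also show exactly how slow the covariance adaptation has to be (Theorem~\ref{thm:flow}). Let $\beta(t)$ be the ratio of the two learning rates and $\tau(t)=\int_0^t\beta$. The rescaled covariance matrix always converges to the largest inscribed ellipsoid \emph{centered at the limit of the mean}. This limit is $x^*$ for all initial conditions if and only if $\int^\infty \mathrm dt/(\tau\ln^2\tau)=\infty$. On nonconvex plateaus, such as the set of weights with which a ReLU network fits its data, we obtain John's first order conditions (Theorem~\ref{thm:general}).

As in \cite{aah}, the limit lies on the boundary of the parameter space and we work with Lyapunov functions. The correlation inequality used there is replaced by a representation of the natural gradient as an integral over supporting hyperplanes. Two classical ideas are in the background. Extremal ellipsoids can be computed by rank-one updates at the most critical constraints \cite{kha}, and two learning rates with vanishing ratio separate the time scales of a stochastic algorithm \cite{borkar}.

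Section~\ref{sec:setting} defines the flow, the algorithm and the ellipsoids. Section~\ref{sec:lyap} provides the geometric tools. Section~\ref{sec:flow} treats the flow and Section~\ref{sec:es} the stochastic algorithm.

\paragraph*{\bf Notation.} We write $|x|$ for the Euclidean norm, $\BB$ for the closed unit ball, and $\norm{\cdot}$ and $\norm{\cdot}_F$ for the operator and Frobenius norms. A convex body is a compact convex set with nonempty interior. The standard normal law on $\R^d$ is $P_d$, with density $p_d$, and $\Phi$ is the distribution function of $P_1$. For $\theta=(m,C)$ we put $P_\theta=\mathcal N(m,C)$. The relation $a\lesssim b$ means $a\le cb$ for a constant $c$.

\section{The IGO-flow and the ES on a Plateau}\label{sec:setting}

Let $\cA$ be one of three spaces of $d\times d$ matrices: the multiples of $I$, the diagonal matrices, or all symmetric matrices. Let $\Pi$ be the Frobenius-orthogonal projection onto $\cA$, and $\cA_+$ the set of positive definite elements of $\cA$. The parameter space is $\Theta=\R^d\times\cA_+$. Throughout, $f$ is measurable and its set of minimizers $K$ is compact with nonempty interior.

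Let $w:[0,1]\to\R$ be non-increasing and not almost everywhere constant. Following \cite{igo}, the preference $W_\theta(x)$ is the average of $w$ over the interval with endpoints $P_\theta[f<f(x)]$ and $P_\theta[f\le f(x)]$, or the value of $w$ if they coincide. Without ties this is the definition used in \cite{aah}. Put
\[
b(\theta)=\int W_\theta(m+C^{1/2}z)\,z\,P_d(\mathrm dz),\qquad
S(\theta)=\int W_\theta(m+C^{1/2}z)\,(zz^\tp-I)\,P_d(\mathrm dz).
\]
Both are bounded on $\Theta$. The IGO-flow with learning rate ratio $\beta(t)$ is
\begin{equation}\label{eq:flow}
\dot m=C^{1/2}b(\theta),\qquad \dot C=\beta(t)\,C^{1/2}\,\Pi S(\theta)\,C^{1/2}\enspace.
\end{equation}
For $\beta\equiv1$, the isotropic and the full case are the two differential equations of \cite{aah}.

The algorithm has a population size $\lambda\ge2$ and weights $w_1\ge\dots\ge w_\lambda\ge0$ with $\sum w_i=1$ and $w_1>w_\lambda$. At iteration $k$ it draws independent $z_1,\dots,z_\lambda\sim P_d$ and sorts them by increasing $f(m_k+C_k^{1/2}z_i)$, breaking ties uniformly at random. With $z_{i:\lambda}$ the sorted vectors,
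\begin{equation}\label{eq:es}
\begin{aligned}
m_{k+1}&=m_k+\eta_k\,C_k^{1/2}\textstyle\sum_i w_iz_{i:\lambda}\enspace,\\
C_{k+1}&=C_k+\zeta_k\,C_k^{1/2}\,\Pi\bigl(\textstyle\sum_i w_i(z_{i:\lambda}z_{i:\lambda}^\tp-I)\bigr)\,C_k^{1/2}\enspace.
\end{aligned}
\end{equation}
If $\zeta_k<1$, then $C_k$ stays in $\cA_+$. In the full case, \eqref{eq:es} is the pure rank-$\mu$ update CMA-ES.

Give each sample $x$ a quantile $Q$, drawn uniformly between $P_\theta[f<f(x)]$ and $P_\theta[f\le f(x)]$. These quantiles are independent and uniform on $[0,1]$, and sorting them produces the ranking above. Hence the two sums in \eqref{eq:es} have conditional expectations $b(\theta_k)$ and $S(\theta_k)$ for the strictly decreasing weight function
\begin{equation}\label{eq:bern}
w(q)=\lambda\sum_{i=1}^\lambda w_i\binom{\lambda-1}{i-1}q^{i-1}(1-q)^{\lambda-i}\enspace,
\end{equation}
as in Remark~2 of \cite{aah}.

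By an \emph{ellipsoid} we mean a set $x+A\BB$ with $A\in\cA_+$. Suppose that $K$ is convex. The condition $x+A\BB\subset K$ is then convex in $(x,A)$, and $\ln\det A$ is strictly concave. So each interior point $x$ is the center of a unique largest inscribed ellipsoid $x+A(x)\BB$. Likewise, the largest inscribed ellipsoid $E^*=x^*+A^*\BB$ has a unique matrix $A^*$. In the full case its center $x^*$ is unique as well \cite{john,ball}. In the isotropic and diagonal cases \emph{we assume that $x^*$ is unique}, which only serves to identify the limit of the mean.

\section{Lyapunov Functions from Inscribed Ellipsoids}\label{sec:lyap}

We begin with John's optimality conditions, which make sense for any compact $K$.

\begin{definition}[Stationarity]
An ellipsoid $x+A\BB\subset K$ is \emph{shape-stationary} if some probability measure $\pi$ on $\{n:|n|=1,\ x+An\in\partial K\}$ satisfies $\Pi\int nn^\tp\rd\pi=I/d$. It is \emph{stationary} if $\pi$ can be chosen to satisfy $\int n\rd\pi=0$ in addition.
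\end{definition}

The next lemma is the standard sufficiency argument \cite{ball}, written for $\cA$.

\begin{lemma}\label{lem:john}
Let $K$ be convex. A shape-stationary ellipsoid with center $x$ equals $x+A(x)\BB$. A stationary ellipsoid equals $E^*$.
\end{lemma}
\begin{proof}
Change coordinates so that the given ellipsoid is $\BB$. Any other inscribed ellipsoid becomes $y+B\BB$ with $B\in\cA_+$. At a contact point $n$, the supporting hyperplane of $K$ is tangent to $\BB$, so $y\cdot n+n^\tp Bn\le1$. Integration gives $y\cdot\int n\rd\pi+\Tr B/d\le1$. If $y=0$ or $\int n\rd\pi=0$, it follows that $\det B\le1$.
\qed\end{proof}

We now look at $K$ in the coordinates of the search distribution. Define
\[
K_\theta=C^{-1/2}(K-m),\qquad p=P_\theta(K),\qquad \rho=\operatorname{dist}(0,\R^d\setminus K_\theta)\enspace.
\]
If $\rho>0$, the ellipsoid $E_\theta=m+\rho\,C^{1/2}\BB$ is inscribed in $K$. If $K$ is convex, a half-space at distance $\rho$ from the origin misses the interior of $K_\theta$, and therefore
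\begin{equation}\label{eq:half}
1-p\ge\Phi(-\rho)\enspace.
\end{equation}

The function $W_\theta$ is a non-increasing function of $f$. Suppose that all the sets $D_v=\{z:W_\theta(m+C^{1/2}z)>v\}$ are convex, which is the case when $f$ has convex sublevel sets. Every nonempty $D_v$ contains $K_\theta$. Let $n_v$ be its outer unit normal, and define a measure $\mu=\mu_\theta$ on pairs $(z,n)$ by
\[
\int\psi\rd\mu=\int_{w(1)}^{w(0)}\int_{\partial D_v}\psi(z,n_v(z))\,p_d(z)\,\mathcal H^{d-1}(\mathrm dz)\rd v\enspace,
\]
where $\mathcal H^{d-1}$ is surface measure. Its total mass $|\mu|$ measures the selection pressure.

\begin{lemma}[Boundary Representation]\label{lem:mu}
If the sets $D_v$ are convex, the following hold.
\begin{enumerate}
\item[(a)] $b=-\int n\rd\mu$ and $S=-\int zn^\tp\rd\mu$.
\item[(b)] If $B$ is symmetric and $y+B\BB\subset K_\theta$, then $(z-y)\cdot n\ge|Bn|$ for $\mu$-almost all $(z,n)$.
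\item[(c)] For $Z\ge1$ we have $\int_{|z|>Z}|z|\rd\mu\le T(Z):=c_TZ^de^{-Z^2/2}$, where $c_T$ depends only on $d$ and $w$.
\item[(d)] $|\mu|\ge(2\pi)^{-1/2}\,\E|W_\theta(X)-W_\theta(X')|$, where $X,X'\sim P_\theta$ are independent.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $W_\theta(m+C^{1/2}z)=w(1)+\int_{w(1)}^{w(0)}1_{D_v}(z)\rd v$. Since $\nabla p_d=-zp_d$ and $\partial_j(z_ip_d)=(\delta_{ij}-z_iz_j)p_d$, the divergence theorem on each $D_v$ gives (a). Statement (b) says that $y+B\BB$ lies on the inner side of each supporting hyperplane of $D_v$. For (c), convexity implies that the area of $\partial D_v\cap R\BB$ is at most that of the sphere of radius $R$, and we sum over the shells $Z+j<|z|\le Z+j+1$. For (d), put $q_v=P_d(D_v)$. The Gaussian isoperimetric inequality \cite{borell} states that $\int_{\partial D_v}p_d\rd\mathcal H^{d-1}\ge p_1(\Phi^{-1}(q_v))$, and the right-hand side is at least $\sqrt{2/\pi}\,q_v(1-q_v)$. Finally, $\int2q_v(1-q_v)\rd v=\E|W_\theta(X)-W_\theta(X')|$.
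\qed\end{proof}

For convex $K$, the ellipsoid $E^*$ appears in these coordinates as $y+B\BB$, where
\[
y=C^{-1/2}(x^*-m),\qquad B=\bigl(C^{-1/2}(A^*)^2C^{-1/2}\bigr)^{1/2}\in\cA_+\enspace.
\]
The eigenvalues of $B$ are the singular values of $C^{-1/2}A^*$. The Lyapunov functions of Section~\ref{sec:es} are built from
\[
G=(\det B)^{1/d},\qquad N=\Tr B/d,\qquad V=1+|y|^2\enspace.
\]
The maximality of $E^*$ and the inequality between geometric and arithmetic means give
\begin{equation}\label{eq:chain}
\rho\le G\le N\enspace.
\end{equation}

Let $\theta$ move to $(m+C^{1/2}u,\ C^{1/2}(I+\Delta)C^{1/2})$ with $\Delta\in\cA$. The new values of $\ln G$, $N$, $V$ and $p$ are, respectively,
\begin{equation}\label{eq:new}
\begin{gathered}
\ln G-\tfrac1{2d}\ln\det(I+\Delta),\qquad \tfrac1d\Tr\bigl(B(I+\Delta)^{-1}B\bigr)^{1/2},\\
1+(y-u)^\tp(I+\Delta)^{-1}(y-u),\qquad \mathcal N(u,I+\Delta)(K_\theta)\enspace.
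\end{gathered}
\end{equation}
Their differentials at $(u,\Delta)=0$ are
\begin{equation}\label{eq:diff}
-\frac{\Tr\Delta}{2d},\quad -\frac{\Tr(B\Delta)}{2d},\quad -2y\cdot u-y^\tp\Delta y,\quad
\int_{K_\theta}\Bigl(z\cdot u+\frac{z^\tp\Delta z-\Tr\Delta}2\Bigr)\rd P_d\enspace.
\end{equation}
The formulas for $p$ do not require convexity.

\section{Convergence of the IGO-flow}\label{sec:flow}

In this section we assume the following.\\
(B1): $\beta:[0,\infty)\to(0,1]$ is continuous and non-increasing, and $\tau(t)=\int_0^t\beta\to\infty$.\\
(B2): $f$ is constant outside $K$, or $w$ is constant on $(q_0,1]$ for some $q_0<P_{\theta(0)}(K)$.

The first alternative in (B2) is a pass/fail objective with an arbitrary initial condition. The second allows an arbitrary $f$ outside $K$. For the usual weight functions, which vanish on $(1/2,1]$, it applies as soon as $K$ has probability greater than $1/2$.

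Let $\hat\beta$ denote $\beta$ as a function of $\tau$. The behavior of the mean is decided by
\[
\cJ=\int_{\{\tau(t)\ge2\}}\frac{\mathrm dt}{\tau(t)\ln^2\tau(t)}=\int_2^\infty\frac{\mathrm d\tau}{\hat\beta(\tau)\,\tau\ln^2\tau}\enspace.
\]
For example, if $\beta(t)=(\ln(e+t))^{-a}$ with $a\ge0$, then $\cJ=\infty$ if and only if $a\ge1$.

Under (B2), and as long as $p>q_0$ in the second alternative, $W_\theta$ equals $\kappa1_K$ plus a constant, where
\[
\kappa=\frac1p\int_0^pw-\frac1{1-p}\int_p^1w=\frac{\int_0^pw-p\int_0^1w}{p(1-p)}\enspace.
\]
The last numerator is concave and Lipschitz, positive on $(0,1)$ and zero at both ends. So $\kappa$ lies between two positive constants. Let $\nu$ be $P_d$ conditioned on the complement of $K_\theta$, and put
\begin{gather*}
\bar z=\int z\rd\nu,\qquad M=\int(zz^\tp-I)\rd\nu,\qquad M_0=\Pi M-\frac{\Tr M}{d}I,\\
r=\sqrt{-2\ln(1-p)},\qquad s=-\frac1{2d}\ln\det C\enspace.
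\end{gather*}
Then $b=-\kappa(1-p)\bar z$ and $S=-\kappa(1-p)M$, and \eqref{eq:diff} yields
\begin{equation}\label{eq:rs}
r\dot r=\kappa e^{-r^2/2}\Bigl(|\bar z|^2+\frac\beta2\norm{M_0}_F^2+\frac{\beta}{2d}(\Tr M)^2\Bigr),\qquad
\dot s=\kappa e^{-r^2/2}\frac{\beta}{2d}\Tr M\enspace.
\end{equation}
Thus $p$ never decreases, and this description remains valid. The vector field is locally Lipschitz and $b,S$ are bounded, so \eqref{eq:flow} has a unique solution on $[0,\infty)$.

For $r\ge2$ we have
\begin{equation}\label{eq:upper}
\rho^2\le\int|z|^2\rd\nu\le r^2+c_0\ln r\enspace,
\end{equation}
with $c_0$ depending only on $d$. Indeed, for $a=r^2+2d\ln r$ the integral is at most $a+e^{r^2/2}\int_a^\infty P_d[|z|^2>x]\rd x$. The second term is bounded because $P_d[|z|^2>x]\lesssim x^{d/2}e^{-x/2}$. The next two lemmas apply when there is a matching lower bound
\begin{equation}\label{eq:lower}
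\rho^2\ge r^2-c_1\ln r\enspace.
\end{equation}

\begin{lemma}\label{lem:limit}
Consider a sequence of parameters that satisfy \eqref{eq:lower} with a fixed $c_1$. Suppose that $r\to\infty$, that $M_0/r^2\to0$, and that the volume of $E_\theta$ is bounded away from zero. Then every accumulation point of $E_\theta$ is shape-stationary. It is stationary if also $\bar z/r\to0$.
\end{lemma}
\begin{proof}
Let $E_\theta\to x+A\BB\subset K$ along a subsequence. Under $\nu$ we have $|z/\rho|^2\ge1$, and the mean of this quantity tends to $1$ by \eqref{eq:upper} and \eqref{eq:lower}. Hence it tends to $1$ in $L^1$. Along a further subsequence, the law of $z/\rho$ therefore converges, together with its first two moments, to a law $\pi$ on the unit sphere. Since $m+C^{1/2}z\notin K$ for $\nu$-almost every $z$, we have $x+An\in\partial K$ on the support of $\pi$. Finally, $\Pi\int nn^\tp\rd\pi-I/d=\lim M_0/\rho^2$ and $\int n\rd\pi=\lim\bar z/\rho$.
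\qed\end{proof}

The Lyapunov function for the flow is the logarithmic volume
\[
U=\ln r-s=\tfrac1d\ln\det(rC^{1/2})\enspace.
\]

\begin{lemma}\label{lem:flow}
For each $c_1$ there is $r_1\ge2$, depending only on $c_1$ and $d$, with the following property. Suppose that $r(t_1)\ge r_1$ and that \eqref{eq:lower} holds on $[t_1,t_2)$. Then $s$ is increasing there, and for $t_1\le t'\le t<t_2$,
\begin{equation}\label{eq:U}
U(t)-U(t')\ge\int_{t'}^{t}\Bigl(\frac{|\bar z|^2}{\beta r^4}+\frac{\norm{M_0}_F^2}{2r^4}\Bigr)\rd s-\frac1{r(t')}\enspace.
\end{equation}
If $t_2=\infty$, the following also hold.
\begin{enumerate}
\item[(a)] $\rho^2\sim2\ln\tau(t)$, and the volume of $E_{\theta(t)}$ has a positive limit.
\item[(b)] If $\cJ=\infty$, some accumulation point of $E_{\theta(t)}$ is stationary.
\item[(c)] If $\cJ<\infty$, then $m(t)$ converges and some accumulation point of $E_{\theta(t)}$ is shape-stationary. When $t_1=0$, the length of the path of $m$ tends to $0$ as $r(0)\to\infty$.
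\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:upper} and \eqref{eq:lower}, both $\rho^2$ and $\Tr M$ equal $r^2+O(\ln r)$. We take $r_1$ so large that they lie in $[r^2/2,2r^2]$. Dividing the two equations in \eqref{eq:rs} gives
\[
\frac{\mathrm d\ln r}{\mathrm ds}=\frac{\Tr M}{r^2}+\frac{2d|\bar z|^2/\beta+d\norm{M_0}_F^2}{r^2\Tr M}\enspace.
\]
In particular $\mathrm ds\le2\rd r/r$. So the integral of $|\Tr M/r^2-1|$ with respect to $s$ is $O(\int_{r(t')}^\infty r^{-3}\ln r\rd r)$, which is at most $1/r(t')$ if $r_1$ is large. This proves \eqref{eq:U}.

(a) By \eqref{eq:rs}, the derivative of $e^{r^2/2}$ is at least $c\beta$, where $c>0$ depends on $d$ and $w$. Hence
\begin{equation}\label{eq:rtau}
e^{r^2/2}\ge c\,(\tau(t)-\tau(t_1))\enspace,
\end{equation}
and $r\to\infty$. The function $U$ is bounded above because $E_\theta\subset K$. By \eqref{eq:U} it has a finite limit $U_\infty$, and the integral in \eqref{eq:U} converges on $[t_1,\infty)$. As $\rho\sim r$, the volume of $E_\theta$ has a positive limit. Next, $\tilde r=e^{s+U_\infty}$ satisfies $\tilde r\sim r$, and $\dot s\lesssim\beta r^2e^{-r^2/2}$. For each $\delta\in(0,1)$, the derivative of $e^{(1-\delta)\tilde r^2/2}$ is therefore eventually at most $\beta$. With \eqref{eq:rtau} this gives $r^2\sim2\ln\tau$.

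(b) By (a) there is $c>0$ such that eventually $\tau\ge\exp(ce^{2s})$ and $r^2\le e^{2s}/c$. Thus
\[
\frac1{\beta r^2}\ge F(s):=\frac{ce^{-2s}}{\hat\beta(\exp(ce^{2s}))}\enspace.
\]
The substitution $\tau=\exp(ce^{2s})$ shows that $\int^\infty F=\infty$. Since $F\ge e^{-2}F(s)$ on $[s,s+1]$, also $\int^\infty\min(1,F)=\infty$. The integrand in \eqref{eq:U} is at least $\min(1,F)$ times $|\bar z|^2/r^2+\norm{M_0}_F^2/(2r^4)$. This last sum must therefore tend to zero along some sequence of times going to infinity, and Lemma~\ref{lem:limit} applies.

(c) Since $s\to\infty$, we have $M_0/r^2\to0$ along a sequence, and Lemma~\ref{lem:limit} gives shape-stationarity. Moreover $\norm{C^{1/2}}\le\operatorname{diam}(K)/\rho$ and $|\bar z|\lesssim r$, so
\[
\Bigl|\frac{\mathrm dm}{\mathrm ds}\Bigr|\le\frac{2d\,\norm{C^{1/2}}\,|\bar z|}{\beta\Tr M}\lesssim\frac1{\beta r^2}\enspace.
\]
By \eqref{eq:rtau}, we have $\tau\le e^{r^2}$ once $r$ exceeds a threshold that depends only on $\tau(t_1)$, $d$ and $w$. From any such time $t$ on, the length of the path of $m$ is at most a constant times
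\[
\int_{r(t)}^\infty\frac{\mathrm dr}{r^3\hat\beta(e^{r^2})}=\frac12\int_{\exp(r(t)^2)}^\infty\frac{\mathrm d\tau}{\hat\beta(\tau)\,\tau\ln^2\tau}\enspace.
\]
This is a tail of the convergent integral $\cJ$.
\qed\end{proof}

\begin{theorem}\label{thm:flow}
Let $K$ be a convex body and assume \textnormal{(B1)} and \textnormal{(B2)}. Then $m(t)$ converges to an interior point $m_\infty$ of $K$, and
\[
2\ln\tau(t)\,C(t)\to A(m_\infty)^2\enspace.
\]
\begin{enumerate}
\item[(i)] If $\cJ=\infty$, then $m_\infty=x^*$ and $A(m_\infty)=A^*$.
\item[(ii)] If $\cJ<\infty$, $m_0$ is any interior point of $K$ and $\theta(0)=(m_0,\sigma^2C_0)$, then $m_\infty\to m_0$ as $\sigma\to0$.
\item[(iii)] If $\beta$ is constant and $\theta(0)$ is fixed, then $m_\infty\to x^*$ and $A(m_\infty)\to A^*$ as $\beta\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:half}, inequality \eqref{eq:lower} holds for all $r\ge2$ with a universal $c_1$. We first show that $r$ reaches the corresponding $r_1$.

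Choose $R$ with $P_d[|z|>R]\le p(0)/2$. At all times, $K_\theta\cap R\BB$ has volume at least $p(0)/2$. The volume of a convex body is at most its inradius times its surface area. So $K_\theta$ contains a ball $y'+\delta\BB$ with $|y'|\le R$, where $\delta>0$ depends only on $p(0)$ and $d$. By Lemma~\ref{lem:mu},
\[
y'\cdot b-\Tr S=\int(z-y')\cdot n\rd\mu\ge\delta|\mu|\gtrsim p(1-p)\enspace.
\]
While $r\le r_1$, this gives $\dot p\ge\kappa^{-1}\bigl(|b|^2+\beta(\Tr S)^2/(2d)\bigr)\gtrsim\beta$. Hence the first time $t_1$ with $r(t_1)\ge r_1$ is finite, and $\tau(t_1)$ is bounded independently of $\beta$. Since $|\dot s|\lesssim\beta$, so is $|U(t_1)|$.

Now apply Lemma~\ref{lem:flow} with $t_2=\infty$, together with Lemma~\ref{lem:john}. If $\cJ=\infty$, the limiting volume of $E_{\theta(t)}$ is that of $E^*$. If $\cJ<\infty$, it is that of $m_\infty+A(m_\infty)\BB$. In both cases uniqueness of the maximizer identifies all accumulation points, so $E_{\theta(t)}$ converges to this ellipsoid. Since $\rho^2\sim2\ln\tau$, we obtain the first assertion and (i). Statement (ii) follows from Lemma~\ref{lem:flow}(c), because $r(0)\to\infty$ as $\sigma\to0$.

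For (iii), both $U$ and the integral in \eqref{eq:U} are bounded on $[t_1,\infty)$, uniformly in $\beta$. While $r$ goes from $\beta^{-1/4}$ to $\beta^{-1/2}$, we have $\beta r^2\le1$, and $s=\ln r-U$ increases by $\frac14\ln(1/\beta)+O(1)$. This range thus contains times $t_\beta$ at which $\bar z/r\to0$ and $M_0/r^2\to0$ as $\beta\to0$. By Lemmas~\ref{lem:limit} and~\ref{lem:john}, $E_{\theta(t_\beta)}\to E^*$. By \eqref{eq:U}, $U_\infty\ge U(t_\beta)-\beta^{1/4}$. So the volume of $m_\infty+A(m_\infty)\BB$ tends to that of $E^*$, and uniqueness concludes.
\qed\end{proof}

For the equations of \cite{aah}, where $\beta\equiv1$, the covariance matrix thus decays like $1/\ln t$ and learns the best ellipsoid around the final mean, but the mean may stop anywhere in $K$. Letting the ratio of the learning rates decay like $1/\ln t$ is already enough to remove all dependence on the initial condition.

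Without convexity we obtain a local statement. We assume that the complement of $K$ is not too thin:\\
(B3): there are $c,q>0$ such that $(x+\delta\BB)\setminus K$ has volume at least $c\delta^q$ for all $x\in\partial K$ and $\delta\in(0,1]$.

Every compact semi-algebraic set satisfies (B3). Indeed, the function $\delta\mapsto\min_{x\in\partial K}\max_{|x'-x|\le\delta/2}\operatorname{dist}(x',K)$ is positive, non-decreasing and semi-algebraic, so it dominates a multiple of a power of $\delta$. An example is the set of weights in a box for which a ReLU network satisfies finitely many non-strict classification constraints.

\begin{theorem}\label{thm:general}
Let $K$ satisfy \textnormal{(B3)}, let $m_0$ be an interior point of $K$, and let $\theta(0)=(m_0,\sigma^2C_0)$. Assume \textnormal{(B1)} and \textnormal{(B2)}. If $\sigma$ is small enough, then $\rho^2\sim2\ln\tau(t)$ and the volume of $E_{\theta(t)}$ has a positive limit. If $\cJ=\infty$, some accumulation point of $E_{\theta(t)}$ is stationary. If $\cJ<\infty$, the mean converges and some accumulation point is shape-stationary.
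\end{theorem}
\begin{proof}
Put $U_\rho=\frac1d\ln\det(\rho C^{1/2})$. Its initial value does not depend on $\sigma$. Let $t_2$ be the first time at which $\rho\le2$ or $U_\rho\le U_\rho(0)-1$. Before $t_2$, the semi-axes of $E_\theta$ lie between a constant $a\in(0,1]$, independent of $\sigma$, and $\operatorname{diam}K$.

Let $x$ be a point where $E_\theta$ touches $\partial K$. On the ball $x+a\rho^{-2}\BB$, the density of $P_\theta$ is at least a constant times $e^{-(\rho+1/\rho)^2/2}$. By (B3), $1-p\gtrsim\rho^{-2q}e^{-\rho^2/2}$. So \eqref{eq:lower} holds on $[0,t_2)$ with $c_1$ independent of $\sigma$.

For small $\sigma$, the value $r(0)$ is so large that, on $[0,t_2)$, we have $\rho\ge3$, $|U-U_\rho|\le1/4$ and, by \eqref{eq:U}, $U\ge U(0)-1/4$. Then $U_\rho\ge U_\rho(0)-3/4$. By continuity $t_2=\infty$, and Lemma~\ref{lem:flow} gives the claims.
\qed\end{proof}

In particular, the mean stays at a positive distance from $\partial K$ for all time.

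\section{Convergence of the Evolution Strategy}\label{sec:es}

We turn to the algorithm \eqref{eq:es}, and we drop (B2). The plateau may initially have arbitrarily small probability, all sublevel sets contribute to the update, and $p$ need not increase. In place of $p$ we use the three quantities in \eqref{eq:chain} and show that $N$ cannot grow faster than $G$.

\begin{theorem}\label{thm:es}
Let $K$ be a convex body, and suppose that one of the following holds:\\
\textnormal{(F1)}: $f=g\circ h$, where $g$ is strictly increasing and $h:\R^d\to\R$ is convex;\\
\textnormal{(F2)}: $f$ is constant outside $K$.\\
Let $\eta_k=k^{-\alpha}$ and $\zeta_k=k^{-\gamma}$ with $1/2<\alpha<\gamma<1$. Fix any initial parameter in $\Theta$, and run \eqref{eq:es} from it with the iteration counter starting at $k_0$. Then the probability of the event
\[
m_k\to x^*\quad\text{and}\quad 2(1-\gamma)(\ln k)\,C_k\to(A^*)^2\qquad(k\to\infty)
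\]
tends to $1$ as $k_0\to\infty$.
\end{theorem}
\begin{proof}
Implicit constants may depend on all the data, but not on $k$, $k_0$ or the samples. We take $k_0$ large whenever needed. Fix $\varepsilon>0$ with $2\alpha-12\varepsilon>1$ and $\gamma-\alpha>5\varepsilon$. Put
\[
\beta_k=\zeta_k/\eta_k,\qquad \tau_k=e+\sum_{j=k_0}^{k-1}\zeta_j,\qquad Z_k=1+\sqrt{2\ln\tau_k},\qquad T_k=T(Z_k)\enspace.
\]
Then $Z_k^2\lesssim\ln k$ and $T_k\lesssim Z_k^de^{-Z_k}/\tau_k$. Comparison with an integral in $\tau$ gives
\begin{equation}\label{eq:sum}
\sum_k\zeta_kZ_k^2T_k\lesssim1\enspace.
\end{equation}
Let $k_*\le\infty$ be the first $k\ge k_0$ with $\max(\norm{B_k},\norm{B_k^{-1}},|y_k|)>k^\varepsilon$.

\medskip\noindent\emph{Step 1: removing the noise.}
Let $\Psi$ be one of $L=\ln G$, $N$, $V$ and $p$. Let $D_k\Psi$ be its differential \eqref{eq:diff} at $\theta_k$ in the direction $(u,\Delta)=(\eta_kb(\theta_k),\zeta_k\Pi S(\theta_k))$. Put $e_k=\Psi_{k+1}-\Psi_k-D_k\Psi$ for $k<k_*$, and $e_k=0$ otherwise.

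By Taylor's formula, $e_k$ is a martingale difference with conditional second moment $\lesssim\eta_k^2k^{4\varepsilon}$, plus a remainder. For $k<k_*$ and $|u|,\norm\Delta\le1/2$, the second derivatives of the functions \eqref{eq:new} are $\lesssim k^{7\varepsilon}$. For $N$, this follows because the Hessian of $Y\mapsto\Tr Y^{1/2}$ is $\lesssim\norm{Y^{-1}}^{3/2}$. If all samples of iteration $k$ have norm at most $k^\varepsilon$, the actual step satisfies $|u|+\norm\Delta\lesssim\eta_kk^{2\varepsilon}$, and the remainder is $\lesssim\eta_k^2k^{11\varepsilon}$.

This bound on the samples holds for all $k\ge k_0$ with probability tending to $1$. Also $\sum_{k\ge k_0}\eta_k^2k^{12\varepsilon}\to0$. By Doob's inequality and the $L^2$ martingale convergence theorem, the following event therefore has probability tending to $1$: for all four functions $\Psi$, the series $\sum k^\varepsilon e_k$ converges and its partial sums lie in $[-1,1]$. \emph{The rest of the proof is deterministic and takes place on this event.}

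Put $\tilde\Psi_k=\Psi_k+\sum_{j\ge k}e_j$. Summation by parts gives
\begin{equation}\label{eq:tilde}
|\tilde\Psi_k-\Psi_k|\le2k^{-\varepsilon},\qquad\text{and}\qquad\tilde\Psi_{k+1}-\tilde\Psi_k=D_k\Psi\quad\text{for }k<k_*\enspace.
\end{equation}
Since $I,B_k\in\cA$ and $\norm{\Pi S}\le\norm S_F$, Lemma~\ref{lem:mu}(a) gives
\begin{gather}
D_kL=\frac{\zeta_k}{2d}\int z\cdot n\rd\mu_k,\qquad D_kN=\frac{\zeta_k}{2d}\int z\cdot B_kn\rd\mu_k,\label{eq:DL}\\
D_kV\le2\eta_k\int y_k\cdot n\rd\mu_k+\zeta_k|y_k|^2\norm{S(\theta_k)}_F,\qquad \norm{S(\theta_k)}_F\le\int|z|\rd\mu_k\enspace.\label{eq:DV}
\end{gather}
As $b$ and $S$ are bounded, $|D_kL|\lesssim\zeta_k$ and $|D_kV|\le1$ for $k<k_*$.

\medskip\noindent\emph{Step 2: selection pressure.} We claim that
\begin{equation}\label{eq:press}
|\mu_k|\gtrsim1-p_k\qquad(k\le k_*)\enspace.
\end{equation}
Under (F2), $W_\theta$ equals $\kappa1_K$ plus a constant, so $D_kp\ge0$. By \eqref{eq:tilde}, $p_k\ge p_{k_0}/2$. Lemma~\ref{lem:mu}(d) gives $|\mu_k|\gtrsim p_k(1-p_k)$, which proves the claim.

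Under (F1), all level sets other than $K$ are null. A sample with quantile $Q$ thus has preference $p^{-1}\int_0^pw$ if $Q\le p$, and $w(Q)$ otherwise. Let $\omega=w(1/2)-w(3/4)>0$. If $Q\le1/2$ and $Q'>\max(p,3/4)$, the two preferences differ by at least $\omega/2$. This event has probability at least $(1-p)/8$, and Lemma~\ref{lem:mu}(d) applies again.

\medskip\noindent\emph{Step 3: the Lyapunov inequalities.} Define
\[
\ell_k=\tilde L_k-\frac{\beta_k}{4d}\tilde V_k-\sum_{j\ge k}j^{-\varepsilon}\zeta_jT_j,\qquad Y_k=\int|B_kn|\rd\mu_k\enspace.
\]
For $k\le k_*$ we have $0\le\tilde V_k\lesssim k^{2\varepsilon}$, and hence $|\ell_k-\ln G_k|\lesssim k^{-\varepsilon}$. Let $k<k_*$. Lemma~\ref{lem:mu}(c) and $|\mu_k|\le\norm{B_k^{-1}}Y_k$ give
\[
\beta_k|y_k|^2\int|z|\rd\mu_k\le k^{-3\varepsilon}(Z_kk^\varepsilon Y_k+T_k)\le k^{-\varepsilon}(Y_k+T_k)\enspace.
\]
We combine this with \eqref{eq:DL}, \eqref{eq:DV}, the monotonicity of $\beta_k$ and Lemma~\ref{lem:mu}(b), and obtain
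\begin{equation}\label{eq:ell}
\ell_{k+1}-\ell_k\ge\frac{\zeta_k}{2d}\Bigl(\int(z-y_k)\cdot n\rd\mu_k-k^{-\varepsilon}Y_k\Bigr)\ge(1-k^{-\varepsilon})\frac{\zeta_k}{2d}Y_k\enspace.
\end{equation}
So $\ell_k$ is non-decreasing. Consequently $N_k\ge G_k\gtrsim1$ and $\norm{B_k}\le dN_k\le2d\tilde N_k$.

On the other hand, splitting the integral in \eqref{eq:DL} at $|z|=Z_k$ gives $D_kN\le\frac{\zeta_k}{2d}(Z_kY_k+\norm{B_k}T_k)$. The same quantity $Y_k$ appears here and in \eqref{eq:ell}, and we eliminate it:
\begin{equation}\label{eq:key}
\tilde N_{k+1}\le(1+\zeta_kT_k)\tilde N_k+(1+2k^{-\varepsilon})\,Z_k\,(\ell_{k+1}-\ell_k)\enspace.
\end{equation}

\medskip\noindent\emph{Step 4: bounds on the covariance matrix.}
Let $k\le k_*$. Iterating \eqref{eq:key} and using \eqref{eq:sum}, we get $N_k\lesssim1+Z_k(\ell_k-\ell_{k_0})\lesssim Z_k\ln(2+N_k)$. Therefore
\begin{equation}\label{eq:N}
\norm{B_k}\lesssim N_k\lesssim Z_k^2,\qquad\norm{B_k^{-1}}\le\norm{B_k}^{d-1}/G_k^d\lesssim Z_k^{2d-2}\enspace.
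\end{equation}
Summing \eqref{eq:ell} now gives $\sum_{j<k}\zeta_j|\mu_j|\lesssim Z_k^{2d}$. If $\tau_k\ge2e$, then by \eqref{eq:press} some $j<k$ has $1-p_j\lesssim Z_k^{2d}/\tau_k$. For this $j$, \eqref{eq:half} and \eqref{eq:chain} imply
\begin{equation}\label{eq:G}
e^{\ell_k}\ge e^{\ell_j}\ge(1-O(j^{-\varepsilon}))\rho_j,\qquad\rho_j\ge(1-o(1))Z_k\enspace,
\end{equation}
where $o(1)$ refers to $\tau_k\to\infty$ and is uniform in $k_0$. Since also $e^{\ell_k}\gtrsim1$, we have $Z_k\lesssim e^{\ell_k}$ for all $k\le k_*$.

Insert this in \eqref{eq:key} and use $e^{\ell_k}(\ell_{k+1}-\ell_k)\le e^{\ell_{k+1}}-e^{\ell_k}$. The sum telescopes and gives $N_k\lesssim G_k$. Hence $\norm{B_k^{-1}}\lesssim1/G_k\lesssim1$ and $\norm{C_k}\lesssim1$.

\medskip\noindent\emph{Step 5: a bound on the mean.} We show that
\begin{equation}\label{eq:y}
|y_k|\lesssim Z_k^2\qquad(k\le k_*)\enspace.
\end{equation}
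Under (F2), $p_k\gtrsim1$, so $K_{\theta_k}$ meets a fixed ball around the origin. This set contains $y_k$ and has diameter $\lesssim\norm{B_k}$, which gives \eqref{eq:y}.

Under (F1), all sublevel sets of $h$ are bounded, because $K$ is. Given $R$, choose a sublevel set $K'$ that contains $x^*+R\BB$. As $\norm{C_k}\lesssim1$, there is $R'$ such that $|m_k-x^*|\ge R'$ implies $P_{\theta_k}(K')<1/2$. In that case, each $D_v$ with $w(3/4)<v<w(1/2)$ has probability between $1/2$ and $3/4$. Since sublevel sets are nested, it contains $C_k^{-1/2}(K'-m_k)$. On its boundary we thus have $(z-y_k)\cdot n\ge R\norm{C_k}^{-1/2}$, and on all other boundaries $(z-y_k)\cdot n\ge0$. By the isoperimetric inequality,
\[
\int(z-y_k)\cdot n\rd\mu_k\gtrsim R\enspace.
\]
The integral $\int z\cdot n\rd\mu_k=-\Tr S(\theta_k)$ is bounded. So we can fix $R$ such that $\int y_k\cdot n\rd\mu_k\le-1$. By \eqref{eq:DV}, it follows that $D_kV\le0$ whenever $k<k_*$ and $|m_k-x^*|\ge R'$. At the other indices, $|y_k|\lesssim\norm{B_k}\lesssim Z_k^2$. Going back to the last such index, or to $k_0$, and using $|D_kV|\le1$, we obtain \eqref{eq:y}.

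All three quantities in the definition of $k_*$ are now $\lesssim\ln k$ for $k\le k_*$. For large $k_0$ this forces $k_*=\infty$. From here on, $k_0$ is fixed and $k\to\infty$.

\medskip\noindent\emph{Step 6: convergence of the shape.}
In \eqref{eq:G} we have $\rho_j\to\infty$, and hence $j\to\infty$. Thus
\begin{equation}\label{eq:liminf}
\liminf G_k/Z_k=\liminf e^{\ell_k}/Z_k\ge1\enspace.
\end{equation}
Let $\delta>0$, and repeat the telescoping of \eqref{eq:key} from a sufficiently large index $k_1$. This gives $\tilde N_k\le(1+\delta)(\tilde N_{k_1}+e^{\ell_k})$. As $e^{\ell_k}\to\infty$, we conclude that $N_k/G_k\to1$. The arithmetic and geometric means of the eigenvalues of $B_k$ are therefore asymptotically equal, which means that
\begin{equation}\label{eq:shape}
B_k/G_k\to I\enspace.
\end{equation}

Fix $\delta\in(0,1/4)$. For large $k$ and $|z|\le(1-2\delta)G_k$, Lemma~\ref{lem:mu}(b) and \eqref{eq:shape} give $y_k\cdot n\le z\cdot n-|B_kn|\le-\delta G_k$. We split both integrals in \eqref{eq:DV} at this radius and use \eqref{eq:N}, \eqref{eq:y} and $\beta_k|y_k|^2\to0$. For a constant $c$ and all large $k$, this gives
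\begin{equation}\label{eq:pull}
D_kV\le\eta_k\Bigl(-\delta G_k|\mu_k|+cZ_k^2\,T\bigl((1-2\delta)G_k\bigr)\Bigr)\enspace.
\end{equation}

\medskip\noindent\emph{Step 7: convergence of the mean.}
Put $\xi_k=|(A^*)^{-1}(m_k-x^*)|$. By \eqref{eq:shape}, $|y_k|=(1+o(1))G_k\xi_k$. Let $\delta'>0$. Since $x^*$ is unique and $K$ is compact, there is $\delta\in(0,1/4)$ such that $\xi_k\ge\delta'$ implies $m_k+(1-4\delta)A^*\BB\not\subset K$.

For large $k$ with $\xi_k\ge\delta'$, we then have $\rho_k\le(1-3\delta)G_k$. By \eqref{eq:half} and \eqref{eq:press}, $|\mu_k|\gtrsim\Phi(-(1-3\delta)G_k)$. As $Z_k\lesssim G_k\to\infty$, the negative term in \eqref{eq:pull} dominates, and $D_kV\le0$.

So from some index on, $\tilde V$ can increase only at indices $j$ with $\xi_j<\delta'$, and then by at most $1$. Since $G_j\sim e^{\ell_j}$ and $\ell_j$ is non-decreasing, we get $V_k\le2\delta'^2G_k^2+O(1)$. Hence $\limsup\xi_k\le2\delta'$, and $m_k\to x^*$.

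\medskip\noindent\emph{Step 8: convergence of the scale.}
Fix $\delta\in(0,1/4)$, and call $k$ \emph{high} if $(1-2\delta)G_k\ge Z_k$. For a large high index we have $T((1-2\delta)G_k)\le T_k$, and \eqref{eq:DL} gives $D_kL\le\zeta_k(G_k|\mu_k|+T_k)$. By \eqref{eq:pull}, the sequence
\[
\tilde L_k+\beta_k\tilde V_k/\delta=\ln G_k+o(1)
\]
then increases by at most $(1+c/\delta)\zeta_kZ_k^2T_k$. These bounds are summable by \eqref{eq:sum}. Since $G_k\to\infty$, infinitely many indices are not high. If $j$ is the last of them up to $k$, then
\[
\ln G_k\le\ln G_j+o(1)\le\ln\frac{Z_k}{1-2\delta}+o(1)\enspace.
\]
As $\delta$ is arbitrary, \eqref{eq:liminf} and \eqref{eq:shape} now give $B_k/Z_k\to I$. The matrix $A^*C_k^{-1}A^*$ has the same eigenvalues as $B_k^2$, so $Z_k^2C_k\to(A^*)^2$. Finally, $Z_k^2\sim2(1-\gamma)\ln k$.
\qed\end{proof}

The theorem asks for no smoothness of $h$. Nor does it need the condition of \cite{aah} that the variance grows on linear functions, because the covariance matrix is adapted much more slowly than the mean. The proof also applies to the exponential covariance update of xNES \cite{xnes}, which changes only the Taylor remainder in Step~1.

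A maximum margin classifier is known to correspond to the center of the largest ball in the set of consistent classifiers \cite{herbrich}. This gives the following counterpart of \cite{soudry} for an algorithm that uses only comparisons.

\begin{corollary}
Let $a_1,\dots,a_J$ be unit vectors (data multiplied by their labels). Suppose that the maximum margin $\vartheta=\max_{|x|=1}\min_ia_i\cdot x$ is positive, and let $\hat x$ attain it. Let $f$ be the perceptron loss with a norm penalty,
\[
\textstyle\sum_i\max(0,-a_i\cdot x)+\max(0,|x|-1)\enspace,
\]
or the indicator that this sum is positive. For the isotropic ES with the learning rates of Theorem~\ref{thm:es} and any initial parameter, $m_k\to\hat x/(1+\vartheta)$ with probability tending to $1$ as $k_0\to\infty$.
\end{corollary}
\begin{proof}
The ball $x+\delta\BB$ lies in $K$ if and only if $|x|\le1-\delta$ and $a_i\cdot x\ge\delta$ for all $i$. These conditions imply $\delta\le\vartheta|x|\le\vartheta(1-\delta)$. The vector $\hat x$ is unique by strict convexity of $\BB$. So the largest radius is $\vartheta/(1+\vartheta)$, and it is attained only at $x=\hat x/(1+\vartheta)$.
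\qed\end{proof}

\section{Conclusion}

We have identified the solution that a rank-based ES selects from a convex plateau of minimizers. If the covariance matrix is adapted on a slower time scale than the mean, the search distribution converges, after logarithmic rescaling, to the largest inscribed ellipsoid that its parametrization can represent. For the rank-$\mu$ update CMA-ES, the John ellipsoid thus plays the role that the inverse Hessian plays on quadratic functions. The volume is maximized although it appears neither in the objective nor in the update. For the flow, the divergence of $\cJ$ is exactly the separation of time scales needed to reach the center.

The results are asymptotic, and the scale is logarithmic in time, as it is for the maximum margin bias of gradient descent. The stochastic theorem needs decreasing learning rates and does not cover evolution paths. For nonconvex plateaus we have proven only that an accumulation point of the flow is stationary. Convergence in that case, and the selection of a point from a set of minimizers of lower dimension, remain open.

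\end{document}
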